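# Optimal Memory and Time for Multilevel Functional Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast multilevel functional principal component analysis (Cui et al., 2023) estimates between- and within-subject covariances at the parametric rate, in time linear in the size of the data. We determine how little memory and time this accuracy requires. Suppose that $I$ subjects have $J\ge2$ visits on an equally spaced grid of $L$ points. We assume known means, covariances with $p\ge2$ bounded derivatives, bounded kurtosis and sub-Gaussian errors. If visits are processed once, in order, and $S\ge J^2$ bits are kept from one visit to the next, the minimax squared $L_2$ error is of exact order

$$
r=\frac1I+\frac1{L^{2p}}+\frac1{JS}+\left(\frac{\log J}{J^2L^2S}\right)^{(2p+1)/(2p+4)}. \tag{1}
$$

When $L\ge I^{3/(4p)}$, the parametric rate is attained in $O(I^{1+1/(2p)})$ arithmetic operations, however large $L$ is. Every algorithm attaining this rate over the class must read that order of observations, even if it chooses them adaptively.

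**Keywords:** multilevel models; covariance estimation; minimax lower bounds; streaming algorithms

## 1 Introduction

Many studies record a curve for each participant on several occasions. Multilevel functional principal component analysis (MFPCA; Di et al., 2009) separates the covariance of such data into a between-subject part $K_B$ and a within-subject part $K_W$. Building on Xiao et al. (2016), Cui et al. (2023) introduced fast MFPCA, which takes $O(IJLc)$ operations with $c$ spline functions. Their parametric rate for both covariances uses $c\gtrsim I^{1/(2p)}$ and $L\gtrsim I^{1/2+1/(4p)}$. For twice differentiable covariances, the operation count is then of order at least $I^{15/8}$.

The multilevel structure also has a cost in memory. The total covariance $K_T=K_B+K_W$ can be accumulated one curve at a time, but separating the levels requires linking visits of the same subject. If the data arrive in waves, a direct implementation of fast MFPCA keeps $c$ coefficients of every subject's running mean.

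We find the limits on both resources for balanced designs with known means, under the smoothness and moment conditions of Section 4. Our main result is the minimax rate (1) for one pass with $S\ge J^2$ bits. When $L\ge I^{1/(2p)}$ and $J^3\le I$, it shows that the memory needed for the parametric rate has exact order

$$
S^*=\frac IJ+\frac{I^{1+3/(2p+1)}\log J}{J^2L^2}. \tag{2}
$$

Thus a denser grid or more visits reduces the memory needed. For $p=2$ and two visits, a bounded number of bits per subject suffices exactly when $L\gtrsim I^{3/10}$, although the parametric rate is statistically possible from $L\asymp I^{1/4}$ onward. We also show that the optimal operation count is of order $I^{1+1/(2p)}$ when $L\ge I^{3/(4p)}$. For $p=2$ this is $I^{5/4}$.

The first two terms of (1) are the familiar common-design rate; see Cai and Yuan (2011) for means and Berger and Holzmann (2024) for covariances in the supremum norm. Yang and Yao (2023) studied online estimation when new subjects arrive. They pointed out the further difficulty that arises when new measurements depend on discarded measurements of the same subjects, as happens here.

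The closest lower bounds concern communication. Hadar et al. (2019) showed that two parties exchanging $S$ bits estimate a scalar correlation with optimal squared error of order $1/S$. Rahmani et al. (2025) treated covariance matrices with coordinates split among parties, up to logarithmic factors. Cutting our stream between two parties does not give the memory terms when $J\ge3$, because one party holds two visits and can separate the levels alone. We instead bound the information gained at each visit. The logarithm in (1) has the same origin as in the coin problem of Braverman et al. (2020), and Wu et al. (2026) bound the Fisher information of a finite memory in streaming mean estimation. To our knowledge, the rate (1) is new even for $J=2$.

Section 2 describes the model, Section 3 the algorithm, and Section 4 the theorems. Section 5 is a discussion. All proofs are in the supplementary material that follows it.

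## 2 Multilevel Functional Data with Limited Resources

After the known means are subtracted, we observe

$$
Y_{ij}(s_\ell)=Z_i(s_\ell)+W_{ij}(s_\ell)+\epsilon_{ij\ell},\qquad s_\ell=\ell/L,
$$

for $1\le i\le I$, $1\le j\le J$ and $1\le\ell\le L$. The processes $Z_i$ and $W_{ij}$ on $[0,1]$ have covariances $K_B$ and $K_W$. Let $\mathbf Y_j\in\mathbb R^{IL}$ collect all the data from visit $j$.

An *$S$-bit algorithm* starts from a constant state $U_0$ and computes

$$
U_j=f_j(U_{j-1},\mathbf Y_j,\omega)\in\{0,1\}^S,\qquad 1\le j<J.
$$

Its output is $(\widehat K_B,\widehat K_W)=f_J(U_{J-1},\mathbf Y_J,\omega)$. The maps $f_j$ are arbitrary measurable functions, and the random seed $\omega$ is independent of the data. Only the information carried between visits is limited.

An *$N$-query algorithm* has unlimited memory but reads at most $N$ of the numbers $Y_{ij}(s_\ell)$. Each choice may depend on $\omega$ and on the values already read.

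In operation counts, reading an observation, an arithmetic operation and a random rounding each cost one unit. A singular value or eigenvalue decomposition of order $m$ costs $O(m^3)$.

## 3 Streaming MFPCA

The algorithm combines three devices. As in multilevel Monte Carlo (Giles, 2008), different resolutions use different numbers of subjects. Stored coefficients are randomly rounded and coded, as in Alistarh et al. (2017). Fine-resolution blocks are projected onto nuclear-norm balls, a standard idea in matrix estimation (see Rohde and Tsybakov, 2011).

Assume $J^2\le S$. The constants $C_0,C_1,c_0,m_0$ below are fixed in the proofs, in that order. Let $m$ be the largest power of two with $(C_0m)^{2p}\le1/r$. If there is no such $m\ge m_0$, output zero. Otherwise put

$$
n=m^{2p},\qquad m_*=n^{1/(2p+1)},\qquad \mathcal D=\{1,2,4,\dots,m\}.
$$

### 3.1 Multiscale Coefficients

For $b\in\mathcal D$, let $P_b$ be the $L_2$ projection onto piecewise polynomials of degree less than $p$ on $b$ equal cells. Set $Q_1=P_1$ and $Q_b=P_b-P_{b/2}$ (Alpert, 1993). The range of $Q_b$ has dimension $d_b\le pb$, and we identify it with $\mathbb R^{d_b}$ through an orthonormal basis. A symmetric kernel $K$ is approximated by its blocks $(Q_a\otimes Q_b)K$ with $a\ge b$.

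Each resolution $b$ has the following tuning parameters, where $\wedge$ denotes a minimum.

| Parameter | Coarse: $b\le\sqrt m$ | Fine: $b>\sqrt m$ |
|---|---|---|
| Subgrid size $g_b$ | $C_0m$ | $g=L\wedge C_0m^{3/2}$ |
| Window length $w_b$ | $1$ | $w=\lfloor J/2\rfloor\wedge m$ |
| Memory weight $\alpha_b$ | $(1/b+b^2/m)^{1/2}$ | $\{(b/m_*)\wedge(m_*/b)\}^{1/6}$ |
| Subjects for $K_T$, $n'_b$ | $\lceil n\alpha_b/(2b)\rceil$ | $\lceil nm^2/g^2\rceil$ |

At resolution $b$, keep every $\lfloor L/g_b\rfloor$th grid point and split the retained points alternately into two sets. Let $A$ and $A'$ be the least squares fits from these two sets by polynomials of degree less than $p$ on each of $m$ equal cells. Their dependence on $b$ is suppressed.

### 3.2 Rounded Running Sums

For each $b$, form $\lfloor J/(2w_b)\rfloor$ disjoint rounds of $2w_b$ consecutive visits. Put

$$
k_b=\left\lceil\frac{c_0\alpha_bS}{b\log(2w_b)}\right\rceil,\qquad
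n_b=n\wedge\left(k_b\left\lfloor\frac J{2w_b}\right\rfloor\right),\qquad
\Delta_b^2=b^{-p-1}+\frac1{g_b}.
$$

Assign each of the first $n_b$ subjects to one round, with at most $k_b$ subjects per round.

During the first half of subject $i$'s round, keep a running sum of $Q_bAY_{ij}$. After each addition, round every coordinate to an adjacent multiple of $\Delta_b$, independently and without bias. Let $\mathbf x_i$ be the final sum divided by $w_b$.

During the second half, keep $\mathbf x_i$ fixed. Let $\mathbf y_{ia}$ be the average of $Q_aA'Y_{ij}$ over that half, and define

$$
\widehat{\boldsymbol\Theta}^B_{ab}=\frac1{n_b}\sum_{i\le n_b}\mathbf y_{ia}\mathbf x_i^\top,\qquad
\widehat{\boldsymbol\Theta}^T_{ab}=\frac1{n'_b}\sum_{i\le n'_b}(Q_aA'Y_{i1})(Q_bAY_{i1})^\top,\qquad a\ge b. \tag{3}
$$

The first matrix is accumulated visit by visit, so $\mathbf y_{ia}$ is never stored. The running sums are deleted at the end of each round.

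### 3.3 Streaming MFPCA Algorithm

**Algorithm 1** (streaming MFPCA)

1. Accumulate the matrices (3), rounding their entries to multiples of $S^{-3}$ after each visit.
2. Store the running sums as integers in units of $\Delta_b$, using the code in Section S.2. If they need more than $S/2$ bits, or a matrix entry exceeds $S^3$ in absolute value, output zero.
3. After visit $J$, for each fine $b$ and each $a\ge b$, project $\widehat{\boldsymbol\Theta}^B_{ab}$ in Frobenius norm onto the nuclear-norm ball of radius $C_1(ab)^{-p/2}$.
4. Fill in the blocks with $a<b$ by transposition to obtain $\widehat K_B$ and $\widehat K_T$. Set $\widehat K_W=\widehat K_T-\widehat K_B$.
5. Symmetrize $\widehat K_B$ and $\widehat K_W$, and set their negative eigenvalues to zero.

## 4 Asymptotic Theory

Fix an integer $p\ge2$ and a constant $\kappa\ge3$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $p$ and $\kappa$. We write $\|\cdot\|$ for the $L_2$ or Frobenius norm and $|\cdot|$ for the Euclidean norm.

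**Assumption 1.** The $Z_i$, $W_{ij}$ and $\epsilon_{ij\ell}$ are mutually independent and have mean zero. Each of the three families is identically distributed.

**Assumption 2.** All partial derivatives of $K_B$ and $K_W$ of total order $0,\dots,p$ are continuous and bounded in absolute value by $\kappa$.

**Assumption 3.** Every finite linear combination $\xi$ of values of $Z_i$, or of $W_{ij}$, satisfies $\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2$. Also $\mathbb E\exp(t\epsilon_{ij\ell})\le\exp(\kappa t^2/2)$ for all real $t$.

Let $\mathcal P$ be the class of these models. The *risk* of an algorithm is

$$
\sup_{\mathcal P}\ \mathbb E\big(\|\widehat K_B-K_B\|^2+\|\widehat K_W-K_W\|^2\big).
$$

**Theorem 1.** *Let $I,L,S\ge1$ and $J\ge2$, and define $r$ by (1).*

*(a) Every $S$-bit algorithm has risk $\gtrsim r$. This holds for the error in $K_B$ alone, and for Gaussian models with error variance one.*

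*(b) If $J^2\le S$, Algorithm 1 is an $S$-bit algorithm with risk $\lesssim r$.*

The term $(JS)^{-1}$ reflects the option of remembering a new group of subjects at every visit. The last term of (1) comes from fine features that measurement error hides in any one curve. For these it is better to follow the same subjects for many visits, at a logarithmic cost in bits per coefficient. Both memory lower bounds hold even if $K_T$ is known, so they also apply to $K_W$ alone.

Comparing each term of (1) with $1/I$ gives the following.

**Corollary 1.** *Suppose that $L\ge I^{1/(2p)}$ and $2\le J\le I^{1/3}$, and define $S^*$ by (2). Risk $O(1/I)$ is attainable if $S\ge S^*$, and is unattainable if $S=o(S^*)$.*

For example, if $p=2$, $L=\lceil I^{1/4}\rceil$ and $J\le I^{1/10}$, then $S^*\asymp I^{11/10}J^{-2}\log J$. The logarithm is therefore part of the optimal order.

**Theorem 2.** *Let $J\ge2$, $N\ge1$ and $n_0=I\wedge N^{2p/(2p+1)}$.*

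*(a) Every $N$-query algorithm has risk $\gtrsim n_0^{-1}+L^{-2p}$.*

*(b) If $L\ge n_0^{3/(4p)}$, then Algorithm 1, applied to the first two visits with $S=\max(4,\lceil n_0\rceil)$, has risk $\lesssim n_0^{-1}$ and uses $O(N)$ operations.*

Taking $N\asymp I^{1+1/(2p)}$ gives the optimal cost of the parametric rate. The condition $L\ge I^{3/(4p)}$ is weaker in order than the grid condition of Cui et al. (2023).

## 5 Discussion

Under our assumptions, the accuracy of fast MFPCA on dense grids can be kept while reading a vanishing fraction of the data. The need to remember subjects cannot be removed. For fixed $J$, the parametric rate requires memory at least proportional to $I$, and polynomially more on the coarsest admissible grids.

The upper bounds use known $p$ and $\kappa$, and Assumption 3 is stronger than the fourth-moment condition of Cui et al. (2023). The query lower bound uses bounded, non-Gaussian scores. The results concern orders of magnitude for covariance estimation, and we have not studied finite-sample performance or score prediction. Multiple passes, the range $S<J^2$, and the optimal operation count on coarser grids remain open.

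## Supplementary Material

### S.1 Approximation

Call a random vector $\mathbf e$ *$v$-sub-Gaussian* if $\mathbb E\exp(\mathbf t^\top\mathbf e)\le\exp(v|\mathbf t|^2/2)$ for all $\mathbf t$. The letter $C$ denotes a constant depending only on $p$ and $\kappa$.

**Lemma 1.** *Let $C_0$ be sufficiently large, and let $A,A'$ be the fits at resolution $b$. For $a\in\mathcal D$, the following hold, also with $A$ and $A'$ interchanged.*

*(i) $\mathbb E|Q_aAX|^4\lesssim a^{-2p}$ for $X=Z_i$ and $X=W_{ij}$.*

*(ii) $Q_aA\boldsymbol\epsilon_{ij}$ is $(C/g_b)$-sub-Gaussian.*

*(iii) $\|(A'\otimes A)K-K\|\lesssim m^{-p}$ for $K=K_B$ and $K=K_T$.*

*Proof.* Each fit uses equally spaced points with spacing in $(1/g_b,2/g_b]$, and $g_b\ge C_0m$. By Markov's inequality for derivatives, a polynomial of degree less than $p$ has at least half its maximum modulus on a subinterval covering a fixed fraction of a cell. For large $C_0$, this subinterval contains a fixed fraction of the cell's points. Least squares does not increase the discrete norm. Hence, on each cell,

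$$
\sup|Ay|^2\lesssim\text{the average of }y^2\text{ over the points used in that cell}.
$$

It follows that $\|Ay\|^2\lesssim|y|^2/g_b$, which gives (ii). It also follows that $A$ is bounded in the supremum norm. Since $A$ is local and reproduces polynomials, Taylor's theorem in each variable in turn gives (iii).

For $a\ge2$ and fixed $s$, write $(Q_aAy)(s)=\int y\,d\mu$. The signed measure $\mu$ has bounded total variation, is supported on grid points in one interval of length $2/a$, and annihilates polynomials of degree less than $p$. Let $K$ be the covariance of $X$. Taylor's theorem in its first argument gives

$$
\operatorname{var}\{(Q_aAX)(s)\}=\iint K\,d\mu\,d\mu\lesssim a^{-p}.
$$

For $a=1$ the same bound follows from boundedness. Assumption 3 and Jensen's inequality in $s$ now give (i). ∎

### S.2 Proof of the Upper Bounds

If the algorithm outputs zero at the outset, then $r\gtrsim1$ and there is nothing to prove. Otherwise $1/n\asymp r$, and the definition of $m$ gives

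$$
n\le I,\qquad C_0m\le L,\qquad n\le JS\le S^{3/2},\qquad nm_*^3\le\frac{J^2L^2S}{\log J}. \tag{4}
$$

In particular $S\ge m^{8/3}$. Summing geometric series gives $\sum_b\alpha_b\lesssim1$.

For fine $b$, both $b$ and $m_*$ lie in $[\sqrt m,m]$, so $\alpha_b\ge m^{-1/12}$. Also $b^{-p-1}\le m^{-3/2}$, so $\Delta_b^2\lesssim1/g$. For every $b$,

$$
\frac{\alpha_bS}{b\log(2w_b)}\gtrsim Sm^{-4/3}\ge\sqrt S\ge m^{4/3}.
$$

Once $c_0$ is fixed, we may thus take $m_0$ so large that $k_b\ge m$ and the ceiling in $k_b$ at most doubles its argument. We then have

$$
k_b\gtrsim\sqrt S,\qquad n_b\ge m,\qquad
\frac1{n_b}\lesssim\frac{b\,w_b\log(2w_b)}{\alpha_bJS}\quad\text{whenever }n_b<n. \tag{5}
$$

We first analyze (3) without the stopping rule or the rounding of matrix entries.

**Decomposition and bias.** Write $\mathbf x_i=\mathbf u_i+\mathbf e_i$ and $\mathbf y_{ia}=\mathbf u'_{ia}+\mathbf e'_{ia}$. Here $\mathbf u_i$ and $\mathbf u'_{ia}$ are the contributions of $Z_i$ and the $W_{ij}$. By Lemma 1 and Minkowski's inequality,

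$$
\mathbb E|\mathbf u_i|^4\lesssim b^{-2p},\qquad \mathbb E|\mathbf u'_{ia}|^4\lesssim a^{-2p}.
$$

Given the data, the rounding errors in the running sums are martingale differences bounded by $\Delta_b$. Hoeffding's lemma and Lemma 1 therefore show that, given all the $Z$ and $W$, the vectors $\mathbf e_i$ and $\mathbf e'_{ia}$ are centered and sub-Gaussian with parameters $C\Delta_b^2/w_b$ and $C/(g_bw_b)$. They are also conditionally independent.

The two halves of a round contain different visits, so

$$
\boldsymbol\Theta_{ab}:=\mathbb E\widehat{\boldsymbol\Theta}^B_{ab}=\mathbb E\,\mathbf u'_{ia}\mathbf u_i^\top=(Q_aA'\otimes Q_bA)K_B.
$$

The nuclear norm of this matrix is at most $\mathbb E|\mathbf u'_{ia}||\mathbf u_i|\le C_1(ab)^{-p/2}$, which defines $C_1$. Because $A$ and $A'$ use disjoint points, we also have $\mathbb E\widehat{\boldsymbol\Theta}^T_{ab}=(Q_aA'\otimes Q_bA)K_T$.

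Only two subgrids are used. By orthogonality and Lemma 1(iii), the total squared bias, including the part outside the range of $P_m\otimes P_m$, is $O(m^{-2p})=O(1/n)$.

Now write

$$
\widehat{\boldsymbol\Theta}^B_{ab}-\boldsymbol\Theta_{ab}=\mathbf D_{ab}+\mathbf E_{ab},\qquad
\mathbf E_{ab}=\frac1{n_b}\sum_i\mathbf e'_{ia}\mathbf e_i^\top.
$$

Both terms are averages of independent centered matrices. The moment bounds above give, for $a\ge b$,

$$
\mathbb E\|\mathbf D_{ab}\|^2\lesssim\frac{b^{-p}}{n_b}\Big(a^{-p}+\frac a{g_bw_b}\Big),\qquad
\mathbb E\|\mathbf E_{ab}\|^2\lesssim\frac{ab\,\Delta_b^2}{n_bg_bw_b^2}. \tag{6}
$$

**Signal terms and coarse blocks.** For all $b$ we have $b^{-p}\le1/w_b$ and $m\le g_b$. Hence (4)–(6) give

$$
\sum_{a\ge b}\mathbb E\|\mathbf D_{ab}\|^2\lesssim\frac{b^{-p}}{n_bw_b}
\lesssim\frac1n\Big\{b^{-p}+\frac{\log(2w_b)}{\alpha_bb}\Big\}.
$$

The last fraction is at most $b^{-1/2}$ for coarse $b$ and at most $m^{1/12}\log(2m)/b$ for fine $b$. The sum over $b$ is therefore $O(1/n)$. For coarse $b$,

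$$
\sum_{a\ge b}\mathbb E\|\mathbf E_{ab}\|^2\lesssim\frac{b^{-p}+b/m}{n_b}\le\frac{\alpha_b^2}{bn_b}\lesssim\frac{\alpha_b}n,
$$

and these terms also sum to $O(1/n)$.

**Fine blocks.** Let $\Pi$ be the projection in step 3, and put $\mathbf G=\Pi(\boldsymbol\Theta_{ab}+\mathbf E_{ab})-\boldsymbol\Theta_{ab}$. Since $\Pi$ is a contraction, the error after step 3 is at most $\|\mathbf D_{ab}\|+\|\mathbf G\|$. Since $\boldsymbol\Theta_{ab}$ lies in the ball, $\|\mathbf G\|^2\le\langle\mathbf E_{ab},\mathbf G\rangle$. Thus

$$
\|\mathbf G\|^2\le\|\mathbf E_{ab}\|^2\wedge 2C_1(ab)^{-p/2}\|\mathbf E_{ab}\|_{\rm op}.
$$

Put $\tau_b^2=1/(n_bg^2w^2)$. For unit vectors $\mathbf v$ and $\mathbf v'$, the products $(\mathbf v^\top\mathbf e'_{ia})(\mathbf e_i^\top\mathbf v')$ are independent and centered, with sub-exponential norm $O(1/(gw))$. Apply Bernstein's inequality (Vershynin, 2018, Section 2.8) and a union bound over $1/4$-nets, which give at most $9^{d_a+d_b}$ pairs. As $n_b\ge a\ge b$, this yields

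$$
\mathbb E\|\mathbf E_{ab}\|_{\rm op}\lesssim\frac1{gw}\Big(\sqrt{a/n_b}+a/n_b\Big)\lesssim\sqrt a\,\tau_b.
$$

Together with (6), we obtain

$$
\mathbb E\|\mathbf G\|^2\lesssim ab\,\tau_b^2\ \wedge\ (ab)^{-p/2}\sqrt a\,\tau_b. \tag{7}
$$

Blocks with $n_b=n$ contribute at most $Cm^2/(ng^2)\lesssim1/n$ in total. For the other blocks we use

$$
\frac{\log(2w)}{JSg^2w}\lesssim\frac1{nm_*^3}. \tag{8}
$$

There are three cases to check, each using (4).

- If $g=C_0m^{3/2}$, then (8) follows from $JS\ge n$ and $m\ge m_*$.
- If $g=L$ and $w=\lfloor J/2\rfloor$, it follows from the last inequality in (4).
- If $g=L$ and $w=m$, the left side is at most $\log(2m)/(nm^3)$, and $m^3/m_*^3=m^{3/(2p+1)}\gtrsim\log(2m)$.

By (5) and (8), $\tau_b^2\lesssim b/(\alpha_bnm_*^3)$. Put $x=a/m_*$ and $y=b/m_*$, so that $x\ge y$. Since $n=m_*^{2p+1}$ and $\alpha_b\le1$, (7) gives

$$
\mathbb E\|\mathbf G\|^2\lesssim\frac{xy^2\wedge(xy)^{-(p-1)/2}}{\alpha_bn}\le\frac{xy^2\wedge(xy)^{-1/2}}{\alpha_bn}.
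$$

For the last inequality, note that $xy<1$ implies $xy^2<1$.

Sum the numerator over $x=y,2y,4y,\dots$. If $y\ge1$, the sum is $O(1/y)$. If $y<1$, splitting at $x=y^{-5/3}$ shows that it is $O(y^{1/3})$. In both cases it is $O(\alpha_b^2)$. The fine blocks therefore contribute $O(\sum_b\alpha_b/n)=O(1/n)$.

**Total covariance.** By Lemma 1, the sum over $a\ge b$ of the variances of $\widehat{\boldsymbol\Theta}^T_{ab}$ is at most

$$
\frac C{n'_b}\Big(b^{-p}+\frac b{g_b}\Big)\Big(b^{-p}+\frac m{g_b}\Big).
$$

This is $O(\alpha_b/n)$ for coarse $b$ and $O(b/(mn))$ for fine $b$. The total is again $O(1/n)$. Step 5 is an $L_2$ projection onto a convex cone containing the true covariances, so it does not increase the error.

**Memory.** Encode an integer $z$ by a sign bit and the Elias gamma code of $|z|+1$. This prefix code uses at most $3+\log_2(1+z^2)$ bits.

Fix $b$ and a visit. Let $\mathbf z_i\in\mathbb Z^{d_b}$ be a stored sum in units of $\Delta_b$, and let $\lambda_i$ be its code length. The moment bounds above, applied to partial sums, give $\mathbb E|\mathbf z_i|^2\lesssim w_b^2d_b$. By concavity of the logarithm,

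$$
\mathbb E\,2^{\lambda_i/d_b}\le8\big(1+\mathbb E|\mathbf z_i|^2/d_b\big)\le(2w_b)^{C_2},
$$

where $C_2$ does not depend on $c_0$. Independence across subjects and Markov's inequality give

$$
\mathbb P\Big[\sum_i\lambda_i>d_bk_b\{C_2\log_2(2w_b)+1\}\Big]\le2^{-k_b}.
$$

The thresholds sum over $b$ to at most $Cc_0S\sum_b\alpha_b$, with $C$ independent of $c_0$. Fix $c_0$ so that this is at most $S/2$. By (4) and (5), the probability of an overflow at any visit is at most $J\sum_b2^{-k_b}\lesssim S^{-2}\le1/n$.

For each matrix in (3), the sum of the norms of all increments has bounded expectation. Hence the probability that an entry ever exceeds $S^3$ is $O(|\mathcal D|^2S^{-3})=O(1/n)$. Storing the matrices takes $O(m^2\log S)=O(S^{3/4}\log S)$ bits. For large $m_0$ this is below $S/2-1$, which leaves one bit to record stopping.

Rounding the matrices adds squared error $O(m^2J^2S^{-6})=O(1/n)$. The zero output has bounded loss, so stopping adds $O(1/n)$ to the risk. This proves Theorem 1(b). ∎

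**Proof of Theorem 2(b).** Here $L^2S\ge n_0^{1+3/(2p)}\ge n_0^{(2p+4)/(2p+1)}$, so $r\asymp1/n_0$. The risk bound follows from Theorem 1(b). We also have $n\asymp S\asymp n_0$ and $g\asymp m^{3/2}$.

At resolution $b$, one curve costs $O(g_b)$ for the fits, $O(m)$ for the multiscale transform and $O(bm)$ for the products in (3). Since $g_b\lesssim bm$, the total cost, including all matrix decompositions, is of order at most

$$
\sum_b(n_b+n'_b)\,bm+m^3\lesssim nm\sum_b\Big(\alpha_b+\frac bm\Big)+m^3\lesssim nm\lesssim N.\qquad∎
$$

### S.3 Information Carried Between Visits

Write $H$, $\mathrm{MI}$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence, in natural units. We use three published inequalities. In the first two, $\mu=\mathcal N(0,\boldsymbol\Gamma)$ with $\boldsymbol\Gamma\preceq\gamma\mathbf I$.

- **Gross (1975).** For smooth $q>0$, $\ \mathbb E_\mu[q\log(q/\mathbb E_\mu q)]\le(\gamma/2)\,\mathbb E_\mu(|\nabla q|^2/q)$.
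- **Talagrand (1996).** The quadratic Wasserstein distance satisfies $\mathcal W_2^2(\nu,\mu)\le2\gamma\,\mathrm{KL}(\nu\|\mu)$.
- **Hadar et al. (2019, equation (10), from their Theorems 4 and 5).** Let two parties hold standard Gaussian vectors $\mathbf a$ and $\mathbf b$ whose coordinate pairs are independent with correlation $\delta$. For any randomized interactive protocol with transcript $V$,

$$
\mathrm{KL}\big(\mathbb P^{\delta}_{\mathbf a,V}\,\|\,\mathbb P^0_{\mathbf a,V}\big)\le\delta^2\,\mathrm{MI}(V;\mathbf a,\mathbf b). \tag{9}
$$

**Lemma 2.** *Let $\mathbf X_t=\boldsymbol\zeta+\boldsymbol\xi_t$, where $\boldsymbol\zeta\sim\mu$ and the $\boldsymbol\xi_t\sim\mathcal N(0,\mathbf I)$ are all independent. Let $U_0$ be constant, and let $U_t=f_t(U_{t-1},\mathbf X_t)$ take at most $2^S$ values. Then, in any dimension and for $T\ge1$,*

$$
\mathrm{MI}(U_T;\mathbf X_{T+1})\lesssim\frac{\gamma^2TS}{\log(2T)}.
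$$

The first step of the proof is a Fisher information bound of the kind studied by Braverman et al. (2020) and Wu et al. (2026). We claim no novelty for that step, and prove the form needed here. The passage from Fisher to mutual information follows Aras et al. (2019).

*Proof.* **Step 1.** Condition on $\boldsymbol\zeta=\mathbf z$. Extend the noise sequence to all integers, with $U_t=U_0$ for $t<0$ and $U_t=U_T$ for $t>T$. Put

$$
\boldsymbol\xi_{(t,u]}=\sum_{t<v\le u}\boldsymbol\xi_v,\qquad
F(t,u)=\mathbb E\big|\mathbb E(\boldsymbol\xi_{(t,u]}\mid U_t,U_u)\big|^2.
$$

We show that $F(0,T)\lesssim TS/\log(2T)$.

Partition time into consecutive blocks. Fixing the states at all block endpoints imposes a separate condition on the noise in each block. The conditional mean of a block sum therefore depends only on that block's two endpoint states. These conditional means are martingale differences, so Jensen's inequality bounds $F(0,T)$ by the sum of $F$ over the blocks. Averaging over the $2^k$ partitions into blocks of length $2^k\le T$ gives

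$$
F(0,T)\le2^{-k}\sum_{u=1}^{2T}F(u-2^k,u). \tag{10}
$$

Fix $u$. Put $t_{-1}=u$, $t_l=u-2^l$ for $l\ge0$, and $h_l=H(U_u\mid U_{t_l})$. By the Markov property,

$$
\delta_l:=\mathrm{MI}\big((\boldsymbol\xi_t)_{t_l<t\le t_{l-1}};U_u\mid U_{t_l}\big)=h_l-h_{l-1}.
$$

Thus $\sum_l\delta_l\le S\log2$. Any law with mean $\mathbf v$ has divergence at least $|\mathbf v|^2/(2\sigma^2)$ from $\mathcal N(0,\sigma^2\mathbf I)$. Consequently

$$
\mathbb E\big|\mathbb E(\boldsymbol\xi_{(t_l,t_{l-1}]}\mid U_{t_l},U_u)\big|^2\le2^{l+1}\delta_l.
$$

For $k\ge l$, conditioning additionally on $U_{t_k}$ does not change this conditional mean. Jensen's inequality and the triangle inequality then give

$$
\{2^{-k}F(t_k,u)\}^{1/2}\le\sum_{l=0}^k2^{(l-k)/2}\sqrt{2\delta_l}.
$$

By Young's convolution inequality, $\sum_k2^{-k}F(u-2^k,u)\lesssim S$. Summing (10) over $0\le k\le\log_2T$ proves the claim.

**Step 2.** For states $u$ of positive probability, the function $q_u(\mathbf z)=\mathbb P(U_T=u\mid\boldsymbol\zeta=\mathbf z)$ is smooth and positive. Differentiating the Gaussian density shows that $\sum_u|\nabla q_u(\mathbf z)|^2/q_u(\mathbf z)$ is the quantity $F(0,T)$ of Step 1. Summing Gross's inequality over $u$ gives

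$$
\mathrm{MI}(U_T;\boldsymbol\zeta)\lesssim\frac{\gamma TS}{\log(2T)}.
$$

Let $\nu_u$ be the law of $\boldsymbol\zeta$ given $U_T=u$. Convexity of divergence under an optimal coupling, followed by Talagrand's inequality, gives

$$
\mathrm{KL}\big(\nu_u*\mathcal N(0,\mathbf I)\,\|\,\mu*\mathcal N(0,\mathbf I)\big)\le\tfrac12\mathcal W_2^2(\nu_u,\mu)\le\gamma\,\mathrm{KL}(\nu_u\|\mu).
$$

Averaging over $u$ yields $\mathrm{MI}(U_T;\mathbf X_{T+1})\le\gamma\,\mathrm{MI}(U_T;\boldsymbol\zeta)$. ∎

### S.4 Proof of the Lower Bounds

It suffices to treat each term separately. We bound average risks over finite families by the methods of Le Cam and Fano (Tsybakov, 2009, Chapter 2), so the seed $\omega$ may be fixed. All measurement errors are standard normal. Fix a smooth function $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. The constant $c_1>0$ is chosen small enough for Assumption 2 to hold in each construction.

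**The terms $I^{-1}$ and $L^{-2p}$.** These standard arguments apply to every estimator. Take $W_{ij}=0$. First let $Z_i$ be a constant Gaussian function with variance $1$ or $1+I^{-1/2}$. The divergence between the two data laws is bounded, so the risk is $\gtrsim1/I$.

Next let $Z_i=z_i(1+f)$, where $z_i$ is standard normal and $\int f=0$. Its covariance $K_f$ maps the constant function $1$ to $1+f$. Hence

$$
\|K_f-K_{f'}\|\ge\|f-f'\|. \tag{11}
$$

The functions $f=0$ and $f'=c_1L^{-p}\sum_{k=1}^L\varphi(L\,\cdot-k+1)$ agree on the grid. They give the same data law, so the risk is $\gtrsim L^{-2p}$.

**The term $(JS)^{-1}$.** Let $Z_i\equiv\rho z_i$ and $W_{ij}\equiv(1-\rho^2)^{1/2}\xi_{ij}$, with independent standard normal $z_i$ and $\xi_{ij}$. Then $K_B\equiv\rho^2$ and $K_T\equiv1$. We compare $\rho_0=1/2$ with $\rho_1=(1+\delta)/2$, where $\delta=(4JS)^{-1/2}$. Let $U_J$ be the one-bit test that selects the covariance closer to $\widehat K_B$.

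Regard the measurement errors as randomization. Then $U_j$ is a randomized function of $U_{j-1}$ and $\mathbf x_j=\rho\mathbf z+(1-\rho^2)^{1/2}\boldsymbol\xi_j$. Given $\mathbf z$, the states form a Markov chain with transition kernels $\pi_{j,\rho}(\cdot\mid U_{j-1},\mathbf z)$. By the chain rule, the divergence between the two laws of $(\mathbf z,U_1,\dots,U_J)$ is

$$
\sum_{j=1}^J\mathbb E_{\rho_1}\mathrm{KL}\big\{\pi_{j,\rho_1}(\cdot\mid U_{j-1},\mathbf z)\,\|\,\pi_{j,\rho_0}(\cdot\mid U_{j-1},\mathbf z)\big\}. \tag{12}
$$

We realize each summand by a protocol in which one party holds the latent subject effects. Let the parties hold $\mathbf a$ and $\mathbf b$ with correlation $\delta$ or $0$. Following Hadar et al. (2019), we shift the correlation by an independent shared vector $\mathbf g\sim\mathcal N(0,\mathbf I)$. The vectors

$$
\mathbf z=(\mathbf g+\mathbf a)/\sqrt2,\qquad \mathbf x=(\mathbf g+\mathbf b)/\sqrt2
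$$

then have correlation $\rho_1$ or $\rho_0$.

Under both hypotheses, the first party sends a draw $U$ from the $\rho_1$-law of $U_{j-1}$ given $\mathbf z$. The second party applies the algorithm's $j$th update to $(U,\mathbf x)$ and returns the result $U'$. The law of $(\mathbf z,U)$ is the same under both hypotheses. The divergence between the laws of $(\mathbf z,U,U')$ is therefore exactly the $j$th summand of (12).

The transcript has at most $2S$ bits. Applying (9) given $\mathbf g$, and then data processing, bounds the summand by $2S\delta^2$. Thus (12) is at most $1/2$. Le Cam's method gives risk $\gtrsim(\rho_1^2-\rho_0^2)^2\gtrsim(JS)^{-1}$.

**The last term of (1).** For a large constant $C_3$, put

$$
M=\big\lceil C_3(J^2L^2S/\log J)^{1/(2p+4)}\big\rceil.
$$

We must show that the risk is $\gtrsim M^{-2p-1}$. If $M>L$, this follows from the bound $L^{-2p}$, so assume $M\le L$.

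There is a set $\mathcal R$ of symmetric $M\times M$ matrices with

$$
\log|\mathcal R|\gtrsim M^2,\qquad\|\mathbf R\|_{\rm op}\le1,\qquad\|\mathbf R-\mathbf R'\|^2\gtrsim M\quad(\mathbf R\ne\mathbf R').
$$

To see this, put $d=M(M+1)/2$. At least half of the $2^d$ symmetric sign matrices have operator norm at most $C\sqrt M$ (Vershynin, 2018, Section 4.4). By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of these $2^d$ matrices. Greedy selection and division by $C\sqrt M$ give $\mathcal R$.

Put $\varphi_k(s)=\sqrt M\varphi(Ms-k+1)$ and $\theta=c_1M^{-p-1}$. For $\mathbf R\in\mathcal R$, let $\mathbb P_{\mathbf R}$ be the Gaussian model with

$$
K_B=\theta\sum_{k,l}(\mathbf I+\mathbf R)_{kl}\,\varphi_k\otimes\varphi_l,\qquad
K_W=\theta\sum_{k,l}(\mathbf I-\mathbf R)_{kl}\,\varphi_k\otimes\varphi_l.
$$

Both kernels are positive semidefinite. Their summands have disjoint supports, so Assumption 2 holds. Distinct values of $K_B$ have squared distance $\gtrsim\theta^2M\asymp M^{-2p-1}$.

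The sum $K_B+K_W$ does not depend on $\mathbf R$, so neither does the law of a single visit $\mathbf Y_j$. Let $\mathbb Q$ be the law under which the visits are independent with this common marginal. Let $U_J$ now denote the output, and let $D_j$ be the divergence of the law of $U_j$ under $\mathbb P_{\mathbf R}$ from its law under $\mathbb Q$. Under $\mathbb Q$, the state $U_{j-1}$ is independent of $\mathbf Y_j$. Data processing and the chain rule give

$$
D_1=0,\qquad D_j\le D_{j-1}+\mathrm{MI}_{\mathbb P_{\mathbf R}}(U_{j-1};\mathbf Y_j). \tag{13}
$$

Let $\boldsymbol\Sigma\succeq\mathbf I$ be the covariance of $\mathbf Y_j$ given all the $Z_i$. For each fixed $\mathbf R$, the vectors $\boldsymbol\Sigma^{-1/2}\mathbf Y_j$ have the form in Lemma 2. The sampled functions $(\varphi_k(s_\ell))_\ell$ have disjoint supports and squared norms $O(L)$, because $M\le L$. We may therefore take $\gamma\lesssim L\theta$, whatever the number of subjects. Lemma 2 and (13) give

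$$
D_J\le\frac{CL^2\theta^2J^2S}{\log J}\le C\,C_3^{-(2p+4)}M^2,
$$

with $C$ independent of $C_3$. For $\mathbf R$ uniform on $\mathcal R$, the same bound holds for $\mathrm{MI}(\mathbf R;U_J)$, since $\mathbb Q$ does not depend on $\mathbf R$. For large $C_3$, Fano's inequality gives risk $\gtrsim M^{-2p-1}$. This proves Theorem 1(a). ∎

**Proof of Theorem 2(a).** Only the term $N^{-2p/(2p+1)}$ remains. We reduce to regression with an adaptive design, for which the argument is classical (Castro et al., 2005).

Take $W_{ij}=0$ and $Z_i=z_i(1+f)$, where the $z_i$ are independent symmetric signs, and reveal the signs to the algorithm. Let $M=\lceil C_4N^{1/(2p+1)}\rceil$. The Varshamov–Gilbert bound supplies a family of functions

$$
f=c_1M^{-p}\sum_{k=1}^M\nu_k\,\varphi(M\,\cdot-k+1),\qquad\nu_k\in\{0,1\},
$$

with log-cardinality $\gtrsim M$ and pairwise squared distances $\gtrsim M^{-2p}$.

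Given the signs and the earlier answers, each newly read observation is normal with mean $z_i\{1+f(s_\ell)\}$ and variance one. By the chain rule, the divergence of the whole record from its law at $f=0$ is at most

$$
\tfrac12N\|f\|_\infty^2\le C\,C_4^{-(2p+1)}M.
$$

For large $C_4$, Fano's inequality and (11) give risk $\gtrsim M^{-2p}\asymp N^{-2p/(2p+1)}$. ∎
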